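\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{geometry,setspace,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Efficient Testing for Nonlinear Cointegration under Time-Varying Volatility, Endogeneity and Serial Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
\citet{HM} test the null of nonlinear cointegration under heteroskedasticity by bootstrapping a leads-and-lags version of the statistic of \citet{Shin}. We show that, under their assumptions, a single variance break can push the asymptotic null rejection probability of that test arbitrarily close to one. We then propose a bootstrap test that is asymptotically exact, uniformly over a larger class of mixing errors. Variances, autocovariances and cross-covariances may change over time without any smoothness. The test is consistent whenever the scale of the random walk innovations in the error is of larger order than $1/T$, and this rate cannot be improved. For Gaussian errors with an unknown c\`adl\`ag long-run covariance profile, the test attains, at a chosen local alternative, the power envelope of tests that know the error distribution.
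\end{abstract}

\section{Introduction}\label{sec:intro}

Many long-run relations between integrated variables are curved. Environmental Kuznets curves and money demand equations are two familiar cases. They are estimated from samples covering decades, during which the size of the shocks, the speed of adjustment and the feedback from equilibrium errors to regressors may all change. A test of the null of cointegration should keep its level under such changes, and should lose as little power as possible from not knowing them. This paper constructs such a test.

The standard statistic is that of \citet{Shin}, who applied the stationarity test of \citet{KPSS} to regression residuals. \citet{CT} obtained critical values under variance shifts in linear models from the fixed-regressor bootstrap of \citet{Hansen}. For nonlinear models with stationary errors, \citet{CS} combined statistics from subsamples by the Bonferroni inequality, an approach also taken by \citet{WH} and \citet{LR}. The most general result we know is Theorem 3, with Corollary 1, of \citet{HM}, henceforth HM. It states that the fixed-regressor bootstrap, applied to leads-and-lags residuals, is asymptotically exact and consistent against fixed alternatives in nonlinear models. Their errors are a stationary process multiplied by a c\`adl\`ag volatility matrix.

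Optimality theory has been developed for linear models. \citet{Jansson} and \citet{KA} give point optimal tests of the null of cointegration with stationary errors. Under changing volatility, \citet{KP} study efficient estimation, and \citet{BZ} construct adaptive rank tests in vector autoregressions.

Our contribution is to strengthen the theorem of HM in three respects. First, we drop both the stationary factor and the volatility profile. Moment, mixing and nondegeneracy bounds suffice, and the size converges to the nominal level uniformly. Second, we prove consistency against every alternative whose random walk scale $\rho$ satisfies $T\rho\to\infty$. Third, we show that the test reaches the Gaussian power envelope at a chosen alternative $\rho=\bar c/T$. Relative to \citet{Jansson}, this adds nonlinearity and adaptation to an unknown long-run covariance function. These results require a different test. We prove that the conclusion of HM fails for their own test in a quadratic regression that satisfies all their assumptions.

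The difficulty is that heteroskedasticity changes the projection of the error on the regressor innovations, so that no time-invariant correction removes endogeneity. We therefore divide the sample into a growing number of windows, and apply the correction of \citet{PH} to the sum of the residuals in each window. The gradient of the regression function is evaluated only at the ends of the windows. The result is approximately a Gaussian linear regression with exogenous regressors, whatever happens inside the windows. To it we apply the point optimal invariant statistic of \citet{King}. Reducing a cointegration problem to nearly Gaussian averages is an idea we take from \citet{MW}. Gaussian approximations for nonstationary series that need not settle to a limit are developed by \citet{MS} and \citet{PN}. The version we need follows from the Lindeberg method of \citet{Rio}. A screening step against distant alternatives is modeled on \citet{FLY}.

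Section \ref{sec:model} states the model and the assumptions. Section \ref{sec:tests} contains the counterexample, the test and its properties. Section \ref{sec:conclusion} concludes, and Appendix \ref{app} contains the proofs.

As to notation, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\dots$. We write $\wto$ for weak convergence and $\pto$ for convergence in probability, as $T\to\infty$. The constant $C$ does not depend on $T$ and may change from line to line. $P^b$ and $E^b$ are conditional on the data.

\section{The Model and Assumptions}\label{sec:model}

We observe a scalar $y_t$ and a $d$-vector $x_t=\sum_{j=1}^tv_j$, $t=1,\dots,T$, with
\begin{equation}\label{eq:model}
y_t=h(t/T,X_t,\vartheta_T)+u_t,\qquad X_t:=T^{-1/2}x_t,\qquad u_t=\varepsilon_t+\rho_T\sum_{j=1}^tw_j .
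\end{equation}
The function $h$ is known and $\vartheta_T\in\Theta\subset\R^p$ is unknown. This is the triangular array of \citet{CS} and HM, with their constant $T_0$ absorbed into $h$. We test $H_0:\rho_T=0$ against $H_1:\rho_T>0$. Put
\[
c_T:=T\rho_T,\quad W_t:=T^{-1/2}\sum_{j\le t}w_j,\quad h_t(\vartheta):=h(t/T,X_t,\vartheta),\quad K:=\partial h/\partial\vartheta .
\]
The law of the errors $\zeta_t:=(\varepsilon_t,v_t',w_t)'$ may depend on $T$.

\begin{assumption}\label{a:mix}
$E\zeta_t=0$ and $E|\zeta_t|^r\le\bar C$ for some $r>4$ and all $t,T$. For every $T$, the strong mixing coefficients of $\{\zeta_t\}_{t\le T}$ are bounded by a fixed sequence $\alpha_m\le1$ with $\sum_mm^2\alpha_m^{1-4/r}<\infty$.
\end{assumption}

\begin{assumption}\label{a:nondeg}
There are $\underline\omega>0$ and $n_0$ such that $\Var(\sum_{t=i+1}^{i+m}\zeta_t)\ge\underline\omega\,mI$ for all $T$, $m\ge n_0$ and $0\le i\le T-m$.
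\end{assumption}

HM take $\zeta_t=\Sigma^{1/2}(t/T)\zeta_t^*$ with $\zeta_t^*$ stationary and $\Sigma$ c\`adl\`ag. Their mixing rate gives $\alpha_m^{1-4/r}=O(m^{-4})$, and their lower bound on the spectral density gives Assumption \ref{a:nondeg}. Their errors are thus a special case. Our assumptions also admit changing autoregressive or moving average coefficients, seasonal variances and any number of breaks.

The partial sums of $\zeta_t$ need not converge, so we replace the invariance principle by a coupling. Choose integers $M=M_T$ with
\begin{equation}\label{eq:M}
M\to\infty,\qquad M^4(\log T)^2/T\to0 .
\end{equation}
This condition is maintained throughout. Let $n:=T/M$ and $t_k:=\lfloor kn\rfloor$, and call $\I_k:=\{t_{k-1}+1,\dots,t_k\}$ the $k$th window. The window sums are
\[
S_k=(U_k,V_k',S_{w,k})':=n^{-1/2}\sum_{t\in\I_k}\zeta_t,\qquad k=1,\dots,M.
\]
Omitting the index $k$ means stacking over windows.

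\begin{lemma}\label{l:couple}
Let Assumptions \ref{a:mix} and \ref{a:nondeg} hold.
\begin{enumerate}[label=(\roman*)]
\item On an extended probability space there are independent $G_k=(G_{\varepsilon,k},G_{v,k}',G_{w,k})'\sim N(0,\Var S_k)$ with $E|S-G|\le CMn^{-1/2}\log n$.
\item The processes $(X_{\lfloor Ts\rfloor},W_{\lfloor Ts\rfloor})_{s\in[0,1]}$ are tight. Every weak limit point $(X,W)$ is a continuous centered Gaussian process with independent increments. An increment of length $s$ has covariance matrix between $\underline\omega sI$ and $CsI$.
\end{enumerate}
\end{lemma}

The remaining assumptions concern the regression function.

\begin{assumption}\label{a:h}
$h$ is twice continuously differentiable on $[0,1]\times\R^d\times\R^p$, and $\vartheta_T\to\vartheta_0\in\Theta$. Either (a) $\Theta$ is compact, or (b) $h$ is linear in $\vartheta$ and $\Theta=\R^p$.
\end{assumption}

\begin{assumption}\label{a:id}
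For every limit point $X$ in Lemma \ref{l:couple}, almost surely,
\[
\int_0^1\{h(s,X(s),\vartheta)-h(s,X(s),\vartheta_0)\}^2\dd s>0\quad\text{for all }\vartheta\in\Theta\setminus\{\vartheta_0\},
\]
and $\mathcal K:=\int_0^1K(s,X(s),\vartheta_0)K(s,X(s),\vartheta_0)'\dd s$ is positive definite.
\end{assumption}

A function given only for $\vartheta$ near a compact $\Theta$ can be extended by a smooth cutoff. Assumption \ref{a:id} is the identification condition in Assumptions 5 and 6 of HM, with the null set understood not to depend on $\vartheta$. In case (b) the residuals do not depend on $\vartheta_T$, so polynomial regressions in the unscaled $(t,x_t)$ with fixed coefficients are covered.\footnote{Assumption \ref{a:id} always holds if $K$ consists of distinct monomials in $(s,x)$. For suitable distinct $s_1,\dots,s_p>0$, the determinant of $[K(s_i,x_i)]_{i\le p}$ is a nonzero polynomial in the $x_i$, and $(X(s_i))_{i\le p}$ has a density.}

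\section{Tests for Nonlinear Cointegration}\label{sec:tests}

\subsection{Roadmap}

Section \ref{s:dnls} shows why leads and lags do not suffice. Section \ref{s:stat} builds our statistic from nonlinear least squares (NLS) residuals and gives its Gaussian approximation. Section \ref{s:boot} presents the bootstrap and the main result, Theorem \ref{t:main}. Section \ref{s:power} proves efficiency.

\subsection{Leads and lags under a variance break}\label{s:dnls}

When $h$ is linear in $\vartheta$, the test of HM works as follows. Regress $y_t$ on $K(t/T,X_t)$ and $v_{t-q},\dots,v_{t+q}$ over the $N=T-2q-1$ dates $q+2\le t\le T-q$. From the residuals $\hat e_t$ compute
\[
\hat\eta_{DNLS}=(N^2\hat\omega_e^2)^{-1}\sum_t\Big(\sum_{j\le t}\hat e_j\Big)^2,
\]
where $\hat\omega_e^2$ is the Bartlett long-run variance estimator with bandwidth $l$. The bootstrap repeats this with $y_t$ replaced by $\hat e_tz_t$, for i.i.d.\ standard normal $z_t$. Call the resulting $p$-value $p_T^{HM}$.

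Let all $v_t,e_t,w_t$ be independent standard normal. For $\varsigma\in(0,1)$ put $a=\{(1-\varsigma^2)/2\}^{1/2}$ and
\begin{equation}\label{eq:example}
y_t=\vartheta_1+\vartheta_2X_t^2+\varepsilon_t,\qquad \varepsilon_t=\sigma(t/T)\{a(v_{t+1}-v_{t-1})+\varsigma e_t\},
\end{equation}
where $\sigma(s)=1$ for $s<1/2$ and $\sigma(s)=3$ otherwise. The vector $(\varepsilon_t/\sigma(t/T),v_t,w_t)'$ is stationary, Gaussian and $2$-dependent, with identity covariance matrix. Its spectral density has the constant determinant $\varsigma^2/(2\pi)^3$. Hence, for each $\varsigma$, the null hypothesis and Assumptions 1--6 of HM hold.

\begin{proposition}\label{p:fail}
Let $q\ge1$, $q^3/T\to0$, $l\to\infty$ and $l=O(T^{1/2})$. In model \eqref{eq:example}, for every $\alpha\in(0,1)$,
\[
\lim_{\varsigma\downarrow0}\ \liminf_{T\to\infty}P(p_T^{HM}<\alpha)=1 .
\]
\end{proposition}

This covers both fixed and growing $q$.\footnote{We read the condition $K^3/T\to\infty$ in Proposition 3 of HM as a misprint for the usual $K^3/T\to0$. Their $K$ is our $q$.} The argument of HM assumes that the projection of $\varepsilon_t$ on all leads and lags of $v_t$ has coefficients free of $t$. In \eqref{eq:example} these coefficients are $\pm a\sigma(t/T)$. The regression removes their time average, and the remainder leaves a bias that the bootstrap does not reproduce.

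\subsection{Nonlinear least squares and the test statistic}\label{s:stat}

Let $\hat\vartheta$ minimize $\sum_t\{y_t-h_t(\vartheta)\}^2$ over $\Theta$, and put $\hat u_t:=y_t-h_t(\hat\vartheta)$. Only the rate of $\hat\vartheta$ will matter.

\begin{proposition}\label{p:nls}
Under Assumptions \ref{a:mix}--\ref{a:id}, $\hat\tau:=T^{1/2}(\hat\vartheta-\vartheta_T)=O_p(1+c_T)$ for every sequence $c_T\ge0$.
\end{proposition}

Let $\hat\zeta_t:=(\hat u_t,v_t')'$ and, from now on, $l:=\lceil n^{1/3}\rceil$. In each window compute $\hat U_k:=n^{-1/2}\sum_{t\in\I_k}\hat u_t$ and
\[
\hat\Omega_k=\begin{pmatrix}\hat\omega_{u,k}^2&\hat\omega_{vu,k}'\\ \hat\omega_{vu,k}&\hat\Omega_{v,k}\end{pmatrix}:=\frac1n\sum_{t,j\in\I_k}\Big(1-\frac{|t-j|}{l}\Big)_+\hat\zeta_t\hat\zeta_j' .
\]
Then set
\begin{equation}\label{eq:Z}
\hat\beta_k:=\hat\Omega_{v,k}^{-1}\hat\omega_{vu,k},\qquad \hat\sigma_k^2:=\hat\omega_{u,k}^2-\hat\omega_{vu,k}'\hat\beta_k,\qquad \hat Z_k:=\frac{\hat U_k-\hat\beta_k'V_k}{\hat\sigma_k}.
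\end{equation}

Fix $\lambda>0$. This constant selects the alternative at which the test is optimal. Given points $\mathsf x_1,\dots,\mathsf x_M\in\R^d$, a parameter $\vartheta$ and scales $\sigma_1,\dots,\sigma_M>0$, define the $M\times p$ matrix $D$ and the $M\times M$ matrices $\Lambda$, $L$ and $B$ by
\begin{equation}\label{eq:B}
D_{k\cdot}=\frac{K(k/M,\mathsf x_k,\vartheta)'}{M^{1/2}\sigma_k},\qquad \Lambda_{kj}=\frac{\mathbf 1(j\le k)}{M\sigma_k},\qquad L=\frac{\lambda^{1/2}\Lambda}{\|\Lambda\|_F},\qquad B=QL,
\end{equation}
where $Q$ projects on the orthogonal complement of the columns of $D$. Always $B'D=0$ and $\|B\|_F^2\le\lambda$. Twice the log likelihood ratio of $N(0,I+BB')$ to $N(0,I)$ at $z$ is
\[
\eta(z,B):=z'B(I+B'B)^{-1}B'z-\log\det(I+B'B).
\]
Let $\hat B$ be \eqref{eq:B} evaluated at $(X_{t_k},\hat\vartheta,\hat\sigma_k)$. Our test statistic is
\[
\hat\eta:=\eta(\hat Z,\hat B).
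\]

To describe its behavior, let $\Omega_k:=\Var((U_k,V_k')')$, and obtain $\beta_k$ and $\sigma_k$ from $\Omega_k$ as in \eqref{eq:Z}. Put
\[
\xi_k:=(G_{\varepsilon,k}-\beta_k'G_{v,k})/\sigma_k,\qquad \tilde X_k:=M^{-1/2}\sum_{j\le k}G_{v,j}.
\]
Then $\xi\sim N(0,I_M)$ is independent of $G_v$. From here on, $D,\Lambda,L,Q,B$ denote \eqref{eq:B} at $(\tilde X_k,\vartheta_T,\sigma_k)$. They are functions of $G_v$, and hence independent of $\xi$.

\begin{theorem}\label{t:expand}
Let Assumptions \ref{a:mix}--\ref{a:id} hold and $c_T=O(M)$. Then all $\hat\Omega_k$ are nonsingular with probability tending to one, $\|\hat B-B\|_F\pto0$, and
\begin{align}
|\hat Z-(\xi+c_T\Lambda G_w-D\hat\tau)|&=o_p(1+c_T),\label{eq:exp1}\\
|\hat B'\hat Z-B'(\xi+c_T\Lambda G_w)|&=o_p(1+c_T).\label{eq:exp2}
\end{align}
In particular, $\hat\eta=\eta(\xi,B)+o_p(1)$ under $H_0$.
\end{theorem}

No smoothness in $t$ is needed because $\beta_k$ is the projection coefficient for the window sums themselves, and $X_{t_k}$ depends on the regressor only through such sums.

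\subsection{Bootstrap procedure}\label{s:boot}

The distribution function $F_T$ of $\eta(\xi,B)$ depends on the unknown $\Omega_k$ and $\vartheta_T$. We estimate it as follows.
\begin{enumerate}
\item Compute $\hat\vartheta$, $\hat\Omega_k$, $\hat Z$ and $\hat\eta$. If some $\hat\Omega_k$ is singular or $|\hat Z|>M$, set $p_T^b:=0$ and stop.
\item Draw independent $\xi^b\sim N(0,I_M)$ and $z_1,\dots,z_M\sim N(0,I_d)$. Put $X_k^b:=M^{-1/2}\sum_{j\le k}\hat\Omega_{v,j}^{1/2}z_j$.
\item Let $B^b$ be \eqref{eq:B} at $(X_k^b,\hat\vartheta,\hat\sigma_k)$, and put $\hat\eta^b:=\eta(\xi^b,B^b)$.
\item Set $p_T^b:=P^b(\hat\eta^b\ge\hat\eta)$. Repeating steps 2 and 3 gives this number to any desired accuracy.
\end{enumerate}
The test rejects at level $\alpha\in(0,1)$ if $p_T^b<\alpha$. The nonlinear regression is run only once. Under $H_0$ we have $|\hat Z|=O_p(M^{1/2})$, so the screening in step 1 is asymptotically inactive.

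\begin{theorem}\label{t:main}
Let Assumptions \ref{a:mix}--\ref{a:id} hold.
\begin{enumerate}[label=(\roman*)]
\item If $c_T=O(1)$, then $\sup_x|P^b(\hat\eta^b<x)-F_T(x)|\pto0$.
\item Under $H_0$, $p_T^b\wto\mathcal U[0,1]$.
\item If $T\rho_T\to\infty$, then $p_T^b\pto0$.
\end{enumerate}
\end{theorem}

Part (iii) includes the fixed alternatives of HM. Because the theorem holds for arbitrary arrays, it holds uniformly.

\begin{corollary}\label{c:unif}
Let $\mathcal P$ be the class of all arrays satisfying Assumptions \ref{a:mix} and \ref{a:nondeg} with given $r,\bar C,(\alpha_m),\underline\omega,n_0$. Let $h$ and $\Theta$ be as in Assumption \ref{a:h}. Suppose Assumption \ref{a:id} holds for all arrays in $\mathcal P$ and all $\vartheta_0$ in a compact set $\Theta_0\subset\Theta$. Then, for any $\underline c_T\to\infty$,
\[
\sup_{\mathcal P,\ \Theta_0,\ \rho=0}|P(p_T^b<\alpha)-\alpha|\to0,\qquad \inf_{\mathcal P,\ \Theta_0,\ \rho\ge\underline c_T/T}P(p_T^b<\alpha)\to1 .
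\]
\end{corollary}

\begin{remark}
By conditioning, Corollary \ref{c:unif} covers exogenous stochastic volatility. Take $\zeta_t=A_t\zeta_t^*$ with $\zeta_t^*$ as in HM, and let $\{A_t\}$ be any matrix process independent of $\{\zeta_t^*\}$ whose singular values lie in a fixed compact subset of $(0,\infty)$.
\end{remark}

\subsection{Local power and efficiency}\label{s:power}

A power bound requires a specific alternative and a likelihood. Write $\zeta_t^-:=(\varepsilon_t,v_t')'$ and $\Gamma_{tj}:=E\zeta_t^-\zeta_j^{-\prime}$, and let $\Gamma=(\Gamma_{tj})_{t,j\le T}$.

\begin{assumption}\label{a:gauss}
\
\begin{enumerate}[label=(\roman*)]
\item $\{w_t\}$ is stationary with unit long-run variance, and independent of $\{\zeta_t^-\}$.
\item $\{\zeta_t^-\}$ is Gaussian and $\sup_T\|\Gamma^{-1}\|<\infty$. With $\bar\Omega_t:=\sum_{j\le T}\Gamma_{tj}$, we have $T^{-1}\sum_t\|\bar\Omega_t-\Omega(t/T)\|^2\to0$ for a c\`adl\`ag, uniformly positive definite function $\Omega(\cdot)$.
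\end{enumerate}
\end{assumption}

Part (ii) holds for the errors of HM when they are Gaussian, by dominated convergence. It also permits changing dynamics. Define $\bar c>0$ by
\[
\bar c^{\,2}\int_0^1s\,[\Omega(s)^{-1}]_{11}\dd s=\lambda .
\]
Let $\vartheta_0$ be interior to $\Theta$, and let $\mathcal N_T$ be the ball around $\vartheta_0$ with radius $r_T$, where $r_T\to0$ and $T^{1/2}r_T\to\infty$. The subscripts in $P_{\vartheta,c}$ and $E_{\vartheta,c}$ indicate the parameter $\vartheta$ and $\rho_T=c/T$. With $B$ and $F_T$ evaluated at $\vartheta_0$, let $\eta_{T,\alpha}$ be the $(1-\alpha)$-quantile of $F_T$, and put
\[
\pi_T(c):=P\{\eta(\xi+c\Lambda\xi_w,B)>\eta_{T,\alpha}\},
\]
where $\xi_w\sim N(0,I_M)$ is independent of $(\xi,G_v)$.

\begin{theorem}\label{t:power}
Let Assumptions \ref{a:mix}--\ref{a:id} and \ref{a:gauss}(i) hold. For parts (ii) and (iii), let Assumption \ref{a:gauss}(ii) hold too, and let $\varphi_T$ be any tests, which may depend on $\vartheta_0$ and on the law of $\{\zeta_t\}$.
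\begin{enumerate}[label=(\roman*)]
\item For every $c\ge0$, $\sup_{\vartheta\in\mathcal N_T}|P_{\vartheta,c}(p_T^b<\alpha)-\pi_T(c)|\to0$. Moreover $\pi_T(0)=\alpha$, and $\liminf\pi_T(c)>\alpha$ for $c>0$.
\item If $\limsup_T\sup_{\vartheta\in\mathcal N_T}E_{\vartheta,0}\varphi_T\le\alpha$, then
\[
\limsup_T\Big\{\inf_{\vartheta\in\mathcal N_T}E_{\vartheta,\bar c}\,\varphi_T-\pi_T(\bar c)\Big\}\le0 .
\]
\item If $c_T\to0$, then $\sup_\vartheta|E_{\vartheta,c_T}\varphi_T-E_{\vartheta,0}\varphi_T|\to0$.
\end{enumerate}
\end{theorem}

By (i) and (ii), the test is asymptotically maximin at $\bar c$, among tests that need not be invariant or similar. Neither the aggregation into windows nor the estimation of $\Omega(\cdot)$ costs power there. Each point of the envelope is reached by some $\lambda$. Part (iii) shows that the rate in Theorem \ref{t:main}(iii) is sharp.

\section{Concluding remarks}\label{sec:conclusion}

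Heteroskedasticity and endogeneity cannot in general be treated one after the other, because a variance break also changes the endogeneity correction. Correcting window sums deals with both. It yields a test of nonlinear cointegration that is uniformly exact in large samples, consistent at the best rate, and point optimal under Gaussianity.

All results here are asymptotic, and we report no simulations. Condition \eqref{eq:M} is sufficient for our proofs, but suggests few windows at macroeconomic sample sizes. The practical choice of $M$ and $\lambda$ remains to be studied. The efficiency result concerns a homoskedastic random walk component, whereas size and consistency hold without this restriction.

\begin{thebibliography}{99}
\small
\bibitem[Andrews(1991)]{Andrews} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
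\bibitem[Boswijk and Zu(2022)]{BZ} Boswijk, H. P. and Zu, Y. (2022). Adaptive testing for cointegration with nonstationary volatility. \emph{Journal of Business \& Economic Statistics} 40, 744--755.
\bibitem[Cavaliere and Taylor(2006)]{CT} Cavaliere, G. and Taylor, A. M. R. (2006). Testing the null of co-integration in the presence of variance breaks. \emph{Journal of Time Series Analysis} 27, 613--636.
\bibitem[Choi and Saikkonen(2010)]{CS} Choi, I. and Saikkonen, P. (2010). Tests for nonlinear cointegration. \emph{Econometric Theory} 26, 682--709.
\bibitem[Fan et al.(2015)]{FLY} Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hanck and Massing(2021)]{HM} Hanck, C. and Massing, T. (2021). Testing for nonlinear cointegration under heteroskedasticity. arXiv:2102.08809. Numbering refers to the revised version, which uses leads and lags.
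\bibitem[Hansen(2000)]{Hansen} Hansen, B. E. (2000). Testing for structural change in conditional models. \emph{Journal of Econometrics} 97, 93--115.
\bibitem[Jansson(2005)]{Jansson} Jansson, M. (2005). Point optimal tests of the null hypothesis of cointegration. \emph{Journal of Econometrics} 124, 187--201.
\bibitem[Kim and Park(2010)]{KP} Kim, C. S. and Park, J. Y. (2010). Cointegrating regressions with time heterogeneity. \emph{Econometric Reviews} 29, 397--438.
\bibitem[King(1980)]{King} King, M. L. (1980). Robust tests for spherical symmetry and their application to least squares regression. \emph{Annals of Statistics} 8, 1265--1271.
\bibitem[Kurozumi and Arai(2005)]{KA} Kurozumi, E. and Arai, Y. (2005). Point optimal test for cointegration with unknown variance-covariance matrix. Discussion paper, Hitotsubashi University.
\bibitem[Kwiatkowski et al.(1992)]{KPSS} Kwiatkowski, D., Phillips, P. C. B., Schmidt, P. and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. \emph{Journal of Econometrics} 54, 159--178.
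\bibitem[Lin and Reuvers(2020)]{LR} Lin, Y. and Reuvers, H. (2020). Cointegrating polynomial regressions with power law trends: Environmental Kuznets curve or omitted time effects? arXiv:2009.02262.
\bibitem[Mies and Steland(2022)]{MS} Mies, F. and Steland, A. (2022). Sequential Gaussian approximation for nonstationary time series in high dimensions. arXiv:2203.03237.
\bibitem[M\"uller and Watson(2013)]{MW} M\"uller, U. K. and Watson, M. W. (2013). Low-frequency robust cointegration testing. \emph{Journal of Econometrics} 174, 66--81.
\bibitem[Palm and Nagler(2025)]{PN} Palm, N. and Nagler, T. (2025). Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.
\bibitem[Phillips and Hansen(1990)]{PH} Phillips, P. C. B. and Hansen, B. E. (1990). Statistical inference in instrumental variables regression with I(1) processes. \emph{Review of Economic Studies} 57, 99--125.
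\bibitem[Rio(1995)]{Rio} Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM: Probability and Statistics} 1, 35--61.
\bibitem[Shin(1994)]{Shin} Shin, Y. (1994). A residual-based test of the null of cointegration against the alternative of no cointegration. \emph{Econometric Theory} 10, 91--115.
\bibitem[Wagner and Hong(2016)]{WH} Wagner, M. and Hong, S. H. (2016). Cointegrating polynomial regressions: Fully modified OLS estimation and inference. \emph{Econometric Theory} 32, 1289--1315.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Put $\gamma_0=1$ and $\gamma_m=\alpha_m^{1-4/r}$, so that $\sum_m(m+1)^2\gamma_m<\infty$. We use Davydov's inequality \citep[Corollary A.2]{HH}. If $Y_1$ is a function of $\{\zeta_j\}_{j\le t}$, $Y_2$ is a function of $\{\zeta_j\}_{j\ge t+m}$, and $1/p_1+1/p_2<1$, then
\[
|\Cov(Y_1,Y_2)|\le8\alpha_m^{1-1/p_1-1/p_2}\|Y_1\|_{L^{p_1}}\|Y_2\|_{L^{p_2}} .
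\]
It gives, for every interval $\I$ of dates,
\begin{equation}\label{eq:cov}
\|E\zeta_t\zeta_j'\|\le C\gamma_{|t-j|},\qquad \sum_{t\in\I,\,j\notin\I}\|E\zeta_t\zeta_j'\|\le C .
\end{equation}
Splitting four ordered dates at their largest gap $m$ bounds their joint cumulants by $C\gamma_m$, as in \citet[Lemma 1]{Andrews}. Fourth cumulants are therefore absolutely summable over three dates, uniformly in the fourth. In particular $E|\sum_{t=i+1}^{i+m}\zeta_t|^4\le Cm^2$. For large $T$, the eigenvalues of $\Var S_k$, the $\sigma_k$ and $\|\Lambda\|_F$ lie in $[1/C,C]$.

For a finitely supported sequence $(a_t)$, the Bartlett form satisfies
\begin{equation}\label{eq:bartlett}
\sum_{t,j}\Big(1-\frac{|t-j|}l\Big)_+a_ta_j=\frac1l\sum_i\Big(\sum_{t=i+1}^{i+l}a_t\Big)^2\le l\sum_ta_t^2 .
\end{equation}
It is positive semidefinite, so the Cauchy--Schwarz inequality applies to it.

\begin{proof}[Proof of Lemma \ref{l:couple}]
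(i) For $t\in\I_k$ let $Y_t\in\R^{M(d+2)}$ have $n^{-1/2}\zeta_t$ in block $k$ and zeros elsewhere. Put $\mathbf S_t=\sum_{j\le t}Y_j$, so that $\mathbf S_0=0$ and $\mathbf S_T=S$. Define
\[
A_t=C_0n^{-1}I+\Var\mathbf S_T-\Var\mathbf S_t,\qquad d_t=\min(t-t_{k-1},\,t_k-t+1).
\]
By \eqref{eq:cov}, $\Var\mathbf S_T-\Var\mathbf S_t$ is within $C/n$, in operator norm, of the block diagonal part of $\Var(\mathbf S_T-\mathbf S_t)$. By Assumption \ref{a:nondeg} we can thus choose $C_0$ so that every $A$ on the segment from $A_t$ to $A_{t-1}$ satisfies
\[
A\ge n^{-1}\{I+\underline\omega(t_k-t)\Pi_k\},
\]
where $\Pi_k$ projects on block $k$.

Let $b$ be a coordinate vector whose window meets $[t-2m,t]$. Then $b'A^{-1}b\le Cn(m+1)/d_t$. For window $k$ this follows from the last display. For an earlier window it follows from $b'A^{-1}b\le n$ and $d_t\le2m$.

Let $f$ be $1$-Lipschitz and let $f_A$ be its convolution with $N(0,A)$. Put one derivative on $f$ and the others on the Gaussian density. This shows that all partial derivatives of order $i\in\{3,4\}$ in such coordinates satisfy
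\begin{equation}\label{eq:deriv}
\sup_x|\partial^if_A(x)|\le C\{n(m+1)/d_t\}^{(i-1)/2}.
\end{equation}

Fix $t$. Write $F=f_{A_t}$, $H_j=\nabla^2F(\mathbf S_j)$, $\epsilon_t=n^{-1/2}/d_t$ and $\langle A,A^*\rangle=\operatorname{tr}(A'A^*)$. Taylor's formula gives
\[
E\{F(\mathbf S_t)-F(\mathbf S_{t-1})\}=E\,Y_t'\nabla F(\mathbf S_{t-1})+\tfrac12E\,Y_t'H_{t-1}Y_t+O(\epsilon_t).
\]
Next, $\nabla F(\mathbf S_{t-1})=\nabla F(0)+\sum_{j=1}^{t-1}(H_{t-j-1}Y_{t-j}+R_j)$. The remainder $R_j$ is known at date $t-j$, and its $k$th block is bounded by $Cn(j+1)|Y_{t-j}|^2/d_t$. Davydov's inequality gives $|EY_t'R_j|\le C(j+1)\gamma_j\epsilon_t$.

For $j\ge0$ write $H_{t-j-1}=H_0+\sum_{i=1}^{t-j-1}(H_{t-j-i}-H_{t-j-i-1})$, and let $m=\max(i,j)$. The relevant entries of the $i$th increment are bounded by $Cn(m+1)|Y_{t-j-i}|/d_t$. Center this increment and apply Davydov's inequality across the larger of the gaps $i$ and $j$. We get
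\[
\sum_{j\ge0}\big|E\,Y_t'(H_{t-j-1}-EH_{t-j-1})Y_{t-j}\big|\le C\epsilon_t\sum_{i,j}(m+1)\gamma_m\le C\epsilon_t .
\]
Replacing $EH_{t-j-1}$ by $EH_{t-1}$ costs at most $C\epsilon_t\sum_jj(j+1)\gamma_j$, by \eqref{eq:cov} and \eqref{eq:deriv}. Now
\[
\Delta_t:=A_{t-1}-A_t=EY_tY_t'+\sum_{j=1}^{t-1}E(Y_tY_{t-j}'+Y_{t-j}Y_t'),
\]
so we have shown that
\[
E\{F(\mathbf S_t)-F(\mathbf S_{t-1})\}=\tfrac12\langle\Delta_t,EH_{t-1}\rangle+O(\epsilon_t).
\]

On the other hand, $\frac{\mathrm d}{\mathrm da}f_{A_t+a\Delta_t}=\frac12\langle\Delta_t,\nabla^2f_{A_t+a\Delta_t}\rangle$. The second derivative in $a\in[0,1]$ is bounded by
\[
Cn^{-2}\sum_{i,j}\gamma_i\gamma_j\{n(1+i+j)/d_t\}^{3/2}\le C\epsilon_t .
\]
Hence $f_{A_{t-1}}-F=\frac12\langle\Delta_t,\nabla^2F\rangle+O(\epsilon_t)$ uniformly. Subtracting and summing over $t$ gives
\[
|Ef_{A_T}(S)-f_{A_0}(0)|\le C\sum_t\epsilon_t\le CMn^{-1/2}\log n .
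\]
Finally, $|f_{A_T}-f|\le C(M/n)^{1/2}$. Since $\|A_0-\Var G\|\le C/n$, also
\[
|f_{A_0}(0)-Ef(G)|\le\|A_0^{1/2}-(\Var G)^{1/2}\|_F\le C(M/n)^{1/2}.
\]
Thus $|Ef(S)-Ef(G)|\le CMn^{-1/2}\log n$ for all $1$-Lipschitz $f$. Kantorovich--Rubinstein duality gives the coupling.

(ii) The fourth moment bound and $\max_t|\zeta_t|=o_p(T^{1/2})$ give tightness with continuous limit points. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:endpoints}
\max_k|X_{t_k}-\tilde X_k|\le|S-G|\pto0,
\end{equation}
and likewise for $W_{t_k}$. The limit points are therefore limits of Gaussian random walks with independent steps of covariance $M^{-1}\Var S_k$. The covariance bounds follow from Assumption \ref{a:nondeg} and \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:fail}]
Let $K_t=(1,X_t^2)'$, $\mathcal V_t=(v_{t-q},\dots,v_{t+q})'$ and $\sigma_t=\sigma(t/T)$. Then $y_t=K_t'\vartheta+\mathcal V_t'\pi+e_t^\dagger$, where $\mathcal V_t'\pi=2a(v_{t+1}-v_{t-1})$ and
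\[
e_t^\dagger=a(\sigma_t-2)(v_{t+1}-v_{t-1})+\varsigma\sigma_te_t .
\]
The moments of $e_t^\dagger$ are bounded uniformly in $\varsigma$, and so are the constants in all $O_p$ terms below. Entrywise second moment bounds, and Doob's inequality for the maximum, give
\begin{align*}
\Big\|N^{-1}\sum\mathcal V_t\mathcal V_t'-I\Big\|+\Big\|N^{-1}\sum K_t\mathcal V_t'\Big\|&=O_p(qT^{-1/2}),\\
\Big|N^{-1}\sum\mathcal V_te_t^\dagger\Big|+\max_t\Big|N^{-1}\sum_{j\le t}\mathcal V_j\Big|&=O_p(q^{1/2}T^{-1/2}).
\end{align*}
For the second term, replace $X_t^2$ by $X_{t-q-1}^2$ at an $L^2$ cost of $O(q^{1/2}T^{-1/2})$ per entry, which leaves a martingale. For the third, the mean is $O(1/T)$ because $\sum(\sigma_t-2)=O(1)$.

\emph{The statistic.} On each half of the sample, summation by parts gives
\[
\sum X_t^2(v_{t+1}-v_{t-1})=-T^{-1/2}\sum v_t(v_t+v_{t+1})(X_{t-1}+X_{t+1})+O_p(1).
\]
Let $X$ and $W_e$ be independent standard Brownian motions, and $K(s)=(1,X(s)^2)'$. Since $\{e_t\}$ is Gaussian and independent of $\{v_t\}$, we have, jointly,
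\[
T^{-1/2}\sum_{t\le Ts}e_t^\dagger\wto\varsigma\int_0^s\sigma\dd W_e,\qquad T^{-1/2}\sum K_te_t^\dagger\wto\varsigma\int_0^1K\sigma\dd W_e-2a\binom0Y,
\]
where $Y=\int_0^1(\sigma(s)-2)X(s)\dd s$. The normal equations show that $|\hat\pi-\pi|=O_p(q^{1/2}T^{-1/2})$. They also show that estimating $\pi$ changes $T^{1/2}(\hat\vartheta-\vartheta)$ by $O_p(q^{3/2}T^{-1/2})=o_p(1)$. Therefore
\[
T^{-1/2}\sum_{t\le Ts}\hat e_t\wto\varsigma R(s)+2aYH(s),\qquad H(s)=\Big(\int_0^sK\Big)'\mathcal K^{-1}\binom01,
\]
with $R(s)=\int_0^s\sigma\dd W_e-(\int_0^sK)'\mathcal K^{-1}\int_0^1K\sigma\dd W_e$.

Moreover $\sum(\hat e_t-e_t^\dagger)^2=O_p(q)$. By \eqref{eq:bartlett} and $lq/T\to0$, we may compute $\hat\omega_e^2$ from $e_t^\dagger$. The first part of $e_t^\dagger$ telescopes in \eqref{eq:bartlett}, so its Bartlett estimate is $O_p(1/l)$. Hence $\hat\omega_e^2\pto5\varsigma^2$, and
\begin{equation}\label{eq:HMlimit}
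\hat\eta_{DNLS}\wto\frac15\int_0^1\{R(s)+2aYH(s)/\varsigma\}^2\dd s .
\end{equation}
The law of $(R,Y,H)$ is free of $\varsigma$. Almost surely $Y\ne0$, and $H\not\equiv0$ because $\int(\mathrm dH/\mathrm ds)^2=(\mathcal K^{-1})_{22}>0$. So the limit in \eqref{eq:HMlimit} tends to infinity almost surely as $\varsigma\downarrow0$.

\emph{The bootstrap.} We have $\max_t|\hat e_t-e_t^\dagger|=o_p(1)$. Hence $N^{-1}\sum\hat e_t^2\pto1+4\varsigma^2$, $N^{-1}\sum\hat e_t^4=O_p(1)$ and $\max_t\hat e_t^2=O_p(\log T)$. Let $\Pi$ project on the regressors, let $\iota_t$ be the indicator vector of $\{j\le t\}$, and put $e^b=(\hat e_tz_t)_t$.

By the normal equations, $(\Pi\iota_t)_j=K_j'b_{1t}+\mathcal V_j'b_{2t}$ with $\max_t|b_{1t}|=O_p(1)$ and $\max_t|b_{2t}|=O_p(qT^{-1/2})$. The bootstrap numerator therefore has conditional mean
\[
N^{-2}\sum_t\sum_j\{(I-\Pi)\iota_t\}_j^2\hat e_j^2\le O_p(1)\,N^{-1}\sum_j(1+q^2|\mathcal V_j|^2/T)\hat e_j^2=O_p(1).
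\]
The Bartlett estimate computed from $e^b$ has conditional mean $N^{-1}\sum\hat e_t^2$ and conditional variance $O_p(l/T)$. Also $E^b|\Pi e^b|^2\le(2q+3)\max_t\hat e_t^2$, so by \eqref{eq:bartlett} passing to $(I-\Pi)e^b$ has a negligible effect. The bootstrap variance estimate thus exceeds $1/2$ with probability tending to one.

Markov's inequality now gives $p_T^{HM}\le O_p(1)/\hat\eta_{DNLS}+o_p(1)$, with the $O_p(1)$ bound uniform in $\varsigma$. Together with \eqref{eq:HMlimit} this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nls}]
Let $K_t=K(t/T,X_t,\vartheta_T)$ and $\mathcal K_T=T^{-1}\sum K_tK_t'$. Lemma \ref{l:couple}(ii) and Assumption \ref{a:id} give $\|\mathcal K_T^{-1}\|=O_p(1)$. We need two further facts.

First, $\sum K_t\varepsilon_t=O_p(T^{1/2})$. Since $\max_t|X_t|=O_p(1)$, we may cut off $K$ and assume that it is bounded and Lipschitz. Let $g_t=\sum_{j=t+1}^TE(\varepsilon_j\mid\zeta_1,\dots,\zeta_t)$, so that $g_0=g_T=0$. Davydov's inequality gives $\|g_t\|_{L^2}\le C\sum_m\gamma_m^{1/2}<\infty$. Now
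\[
\sum K_t\varepsilon_t=\sum K_{t-1}(\varepsilon_t+g_t-g_{t-1})+\sum(K_t-K_{t-1})(\varepsilon_t+g_t).
\]
The first sum is a martingale with variance $O(T)$. The second has $L^1$ norm $O(T^{1/2})$, because $|K_t-K_{t-1}|\le C(T^{-1}+T^{-1/2}|v_t|)$.

Second, if $F$ is continuous, then $T^{-1}\sum\varepsilon_tF(t/T,X_t,\theta)\pto0$ uniformly over $\theta$ in compact sets. Indeed, replacing $(t/T,X_t)$ by its value at the end of its window causes an error $o_p(1)T^{-1}\sum|\varepsilon_t|$. What remains is bounded by $O_p(1)T^{-1}n^{1/2}\sum_k|U_k|=O_p(n^{-1/2})$.

Put $a_T=c_TT^{-1/2}$, so that $u_t=\varepsilon_t+a_TW_t$. In case (b) the claim follows from the least squares formula and the first fact. In case (a) it is trivial along subsequences on which $a_T$ stays away from zero, so let $a_T\to0$. By the definition of $\hat\vartheta$,
\[
T^{-1}\sum\{h_t(\hat\vartheta)-h_t(\vartheta_T)\}^2\le2T^{-1}\sum u_t\{h_t(\hat\vartheta)-h_t(\vartheta_T)\}.
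\]
The right side is $o_p(1)$ by the second fact. Along subsequences, the left side, viewed as a function of $\hat\vartheta$, converges weakly in $C(\Theta)$ to the first integral in Assumption \ref{a:id}. Hence $\Delta:=\hat\vartheta-\vartheta_T\pto0$. Expand $h_t$ to second order with integral remainder, and apply the second fact to the remainder. The inequality becomes
\[
\Delta'\mathcal K_T\Delta\le O_p(T^{-1/2}+a_T)|\Delta|+o_p(1)|\Delta|^2,
\]
which proves the claim.
\end{proof}

We record three properties of $\eta$ and $B$ for the remaining proofs.

\begin{lemma}\label{l:eta}
\
\begin{enumerate}[label=(\roman*)]
\item For matrices $B_1,B_2$ of bounded Frobenius norm, and $g_i=B_i'z_i$,
\[
|\eta(z_1,B_1)-\eta(z_2,B_2)|\le C(1+|g_1|+|g_2|)^2(|g_1-g_2|+\|B_1-B_2\|_F).
\]
\item Under Assumptions \ref{a:mix} and \ref{a:nondeg}, $s_1(B)\ge1/C$ for large $T$.
\item Under the same assumptions, $F_T(x+\delta)-F_T(x)\le C\delta^{1/2}$ for all $x$, all $\delta>0$ and large $T$.
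\end{enumerate}
\end{lemma}

\begin{proof}
(i) The trace norm of $B_1'B_1-B_2'B_2$ is at most $C\|B_1-B_2\|_F$. On positive semidefinite matrices, $A\mapsto(I+A)^{-1}$ and $A\mapsto\log\det(I+A)$ are Lipschitz for that norm.

(ii) The $M\times M$ lower triangular matrix of ones has $j$th singular value
\[
\Big\{2\sin\frac{(2j-1)\pi}{4M+2}\Big\}^{-1}\ge\frac{2M+1}{(2j-1)\pi}.
\]
Since the $\sigma_k$ and $\|\Lambda\|_F$ lie in $[1/C,C]$, we get $s_{p+1}(L)\ge1/C$. As $L-B$ has rank at most $p$, $s_1(B)\ge s_{p+1}(L)$.

(iii) Given $B$, with $s_i=s_i(B)$ and independent $\chi^2(1)$ variables $\chi_i^2$, the variable $\eta(\xi,B)$ is distributed as
\begin{equation}\label{eq:chi}
\sum_i\frac{s_i^2}{1+s_i^2}\chi_i^2-\sum_i\log(1+s_i^2).
\end{equation}
Condition on everything but $\chi_1^2$ and use (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:expand}]
Let $\delta_T=Mn^{-1/2}\log n+(M^{1/2}+c_T)n^{-1/3}$. Condition \eqref{eq:M} says $M^3(\log T)^2/n\to0$. Together with $c_T=O(M)$ this gives
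\begin{equation}\label{eq:delta}
\delta_T\to0,\qquad(M^{1/2}+c_T)\delta_T=o(1+c_T).
\end{equation}

Let $\tilde\Omega_k$ be $\hat\Omega_k$ with $\varepsilon_t$ in place of $\hat u_t$. By \eqref{eq:cov}, its bias for $\Omega_k$ is at most $Cn^{-1}\sum_{t,j\in\I_k}\gamma_{|t-j|}|t-j|/l\le C/l$. By summability of covariances and fourth cumulants, its entries have variance at most $Cl/n$. Thus
\begin{equation}\label{eq:oracleLRV}
E\sum_k\|\tilde\Omega_k-\Omega_k\|^2\le CMn^{-2/3}.
\end{equation}
Proposition \ref{p:nls} gives $l^{1/2}\max_t|\hat u_t-\varepsilon_t|=O_p((1+c_T)M^{-1/2}n^{-1/3})=o_p(1)$. By \eqref{eq:bartlett} and the Cauchy--Schwarz inequality, $\max_k\|\hat\Omega_k-\tilde\Omega_k\|$ is of the same order. Therefore
\begin{equation}\label{eq:LRV}
\Big(\sum_k\|\hat\Omega_k-\Omega_k\|^2\Big)^{1/2}=O_p(\delta_T).
\end{equation}
This gives nonsingularity, and $\max_k(|\hat\beta_k-\beta_k|+|\hat\sigma_k-\sigma_k|)=O_p(\delta_T)$.

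Write $\hat D,\hat L,\hat Q$ for the matrices that define $\hat B$. The function $K$ is locally Lipschitz, $|\hat\vartheta-\vartheta_T|=O_p(\delta_T)$, and $\max_k|X_{t_k}-\tilde X_k|=O_p(\delta_T)$ by \eqref{eq:endpoints}. Hence $\|\hat D-D\|_F+\|\hat L-L\|_F=O_p(\delta_T)$. Assumption \ref{a:id} and $\sigma_k\le C$ give $1/s_p(D)=O_p(1)$. So $\|\hat Q-Q\|=O_p(\delta_T)$, and
\begin{equation}\label{eq:Bclose}
\|\hat B-B\|_F=O_p(\delta_T).
\end{equation}

By Lemma \ref{l:couple} and the mean value theorem, uniformly over $k$ and $t\in\I_k$,
\[
T^{1/2}(\hat u_t-\varepsilon_t)=c_TM^{-1/2}\sum_{j\le k}G_{w,j}-K(k/M,\tilde X_k,\vartheta_T)'\hat\tau+o_p(1+c_T).
\]
Sum over $t\in\I_k$ and use $|S-G|\pto0$. The vector with entries $(\hat U_k-\beta_k'V_k)/\sigma_k$ is then within $o_p(1+c_T)$ of $\xi+c_T\Lambda G_w-D\hat\tau$. Also $|\hat U|+|V|=O_p(M^{1/2}+c_T)$. Replacing $(\beta_k,\sigma_k)$ by their estimates thus costs $O_p((M^{1/2}+c_T)\delta_T)$, and \eqref{eq:delta} yields \eqref{eq:exp1}.

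In particular $|\hat Z|=O_p(M^{1/2}+c_T)$. By \eqref{eq:delta} and \eqref{eq:Bclose}, $|(\hat B-B)'\hat Z|=o_p(1+c_T)$. Since $B'D=0$, \eqref{eq:exp2} follows. The last claim follows from Lemma \ref{l:eta}(i) and $E|B'\xi|^2\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Let $X_k^\circ=M^{-1/2}\sum_{j\le k}(\Var V_j)^{1/2}z_j$, and let $B^\circ$ be \eqref{eq:B} at $(X_k^\circ,\vartheta_T,\sigma_k)$. Then $\eta(\xi^b,B^\circ)$ has distribution function $F_T$ and is independent of the data.

The matrix square root is Lipschitz on uniformly positive definite matrices. By \eqref{eq:LRV} and the Cauchy--Schwarz inequality,
\[
\max_k|X_k^b-X_k^\circ|\le O_p(\delta_T)M^{-1/2}|z|=O_p(\delta_T).
\]
As in \eqref{eq:Bclose}, $\|B^b-B^\circ\|_F=O_p(\delta_T)=o_p(M^{-1/2})$. Since $|\xi^b|=O_p(M^{1/2})$, Lemma \ref{l:eta}(i) gives $\hat\eta^b-\eta(\xi^b,B^\circ)\pto0$ under the joint law of data and draws. Markov's inequality and Lemma \ref{l:eta}(iii) prove (i).

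(ii) For $c_T=O(1)$, Theorem \ref{t:expand} shows that the procedure passes step 1 with probability tending to one. That theorem, part (i) and Lemma \ref{l:eta} give
\begin{equation}\label{eq:pvalue}
p_T^b=1-F_T\{\eta(\xi+c_T\Lambda G_w,B)\}+o_p(1).
\end{equation}
For $c_T=0$ the leading term is exactly uniform, because $F_T$ is continuous.

(iii) By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $c_T\to\infty$ and $c_T=O(M)$.} Let $b$ be a leading right singular vector of $B$, chosen as a measurable function of $G_v$. Since $B'L=B'B$, Lemma \ref{l:eta}(ii) gives $|B'\Lambda G_w|\ge|b'G_w|/C$. Given $G_v$, the variable $b'G_w$ is normal with variance at least $1/C$. Thus $P(|b'G_w|\le\delta)\le C\delta$, and \eqref{eq:exp2} gives $|\hat B'\hat Z|\pto\infty$. Consequently
\[
\hat\eta\ge|\hat B'\hat Z|^2/(1+\lambda)-\lambda\pto\infty .
\]
On the other hand $\hat\eta^b\le|B^{b\prime}\xi^b|^2$, which has conditional mean at most $\lambda$. Hence $p_T^b\le\lambda/\hat\eta$ whenever $\hat\eta>0$.

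\emph{Case 2: $c_T/M\to\infty$.} We show that step 1 rejects. Write $\hat u_t=\varepsilon_t+c_TT^{-1/2}R_t$, where
\[
R_t=W_t-c_T^{-1}\hat\tau'\int_0^1K(t/T,X_t,\vartheta_T+a(\hat\vartheta-\vartheta_T))\dd a .
\]
Here $\hat\tau/c_T$ is tight by Proposition \ref{p:nls}. Either $\hat\vartheta$ is tight, or $K$ does not depend on $\vartheta$. So, along subsequences, $R_{\lfloor Ts\rfloor}$ converges weakly to $R(s)=W(s)-\phi(s,X(s))$, where $\phi$ is a random continuously differentiable function.

We claim that $R\not\equiv0$ almost surely, however $\phi$ depends on $(X,W)$. Consider the realized covariation of $(X,W)$ along the dyadic partitions of $[0,2^{-i}]$. By Lemma \ref{l:couple}(ii) and the Borel--Cantelli lemma, almost surely it converges, for every $i$, to a matrix between $\underline\omega2^{-i}I$ and $C2^{-i}I$. Fix such a path and suppose that $R\equiv0$. Let $\phi_x$ be the gradient of $\phi$ in $x$ at $(0,0)$. For any $\epsilon>0$ and large $i$, increments within $[0,2^{-i}]$ satisfy
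\[
|\Delta W-\phi_x'\Delta X|\le\epsilon|\Delta X|+O(\Delta s).
\]
Summing squares gives $\underline\omega\le C\epsilon^2$, which is false for small $\epsilon$. This proves the claim.

Since $|U|=O_p(M^{1/2})$, it follows that $|\hat U|/c_T\wto(\int R^2)^{1/2}>0$ along the subsequence. Let $\hat\omega=\max_k\hat\omega_{u,k}$. By \eqref{eq:bartlett} and \eqref{eq:oracleLRV}, $\hat\omega=O_p(1+c_T(l/T)^{1/2})$. The $\hat\Omega_{v,k}$ do not involve residuals, so they remain uniformly consistent. With probability tending to one, therefore, $|\hat\beta_k'V_k|\le C\hat\omega|V_k|$ for all $k$. Also $\hat\sigma_k\le\hat\omega$. Unless some $\hat\Omega_k$ is singular, in which case step 1 rejects, we obtain
\[
|\hat Z|\ge|\hat U|/\hat\omega-C|V| .
\]
The first term is at least of order $\min\{c_T,(T/l)^{1/2}\}$ in probability, and $|V|=O_p(M^{1/2})$. Both $c_T/M$ and $(T/l)^{1/2}/M$ diverge. Hence step 1 rejects with probability tending to one.
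\end{proof}

\begin{proof}[Proof of Corollary \ref{c:unif}]
If a claim fails, choose error laws and parameters that violate it along a subsequence. The conditions defining $\mathcal P$ apply to each $T$ separately, so these laws form part of an array in $\mathcal P$. Along a further subsequence the parameters converge in $\Theta_0$. This contradicts Theorem \ref{t:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:power}]
We use the following fact twice. If $\nu$ is independent of $\xi$ and $|\nu|=O_p(1)$, then
\begin{equation}\label{eq:UI}
\exp(\nu'\xi-|\nu|^2/2)\ \text{ has mean one and is uniformly integrable.}
\end{equation}
Indeed, its second moment on $\{|\nu|\le R\}$ is at most $e^{R^2}$, and its mean on the complement is $P(|\nu|>R)$.

(i) Take any sequence $\vartheta_T\in\mathcal N_T$. By Assumption \ref{a:gauss}(i), $G_w$ is independent of $(\xi,G_v)$ and $\Var G_{w,k}=1+O(1/n)$. So we may replace $G_w$ in \eqref{eq:pvalue} by its standardized version $\xi_w$.

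Replacing $\vartheta_T$ by $\vartheta_0$ changes $B$ by $o_p(1)$ in Frobenius norm. This change is independent of $\xi$, so $B'\xi$ also changes by $o_p(1)$. By Lemma \ref{l:eta}, \eqref{eq:pvalue} holds with $B$ and $F_T$ evaluated at $\vartheta_0$, as they are from now on.

By \eqref{eq:UI}, the law of $(G_v,\xi+c\Lambda\xi_w)$ is contiguous to that of $(G_v,\xi)$. The leading term of \eqref{eq:pvalue} therefore puts vanishing mass on shrinking neighborhoods of $\alpha$. This proves the first claim.

Next, $\pi_T(0)=\alpha$ by continuity of $F_T$, and $\eta_{T,\alpha}\le\lambda/\alpha$ by Markov's inequality. The law of $\eta(\xi+c\Lambda\xi_w,B)$ is obtained from \eqref{eq:chi} on multiplying each $\chi_i^2$ by $1+c^2\|\Lambda\|_F^2s_i^2/\lambda$. Write \eqref{eq:chi} as $a_1\chi_1^2+R$, where $a_1\in[1/C,1]$ and $R\ge-\lambda$. By Lemma \ref{l:eta}(iii) there is a fixed $\delta>0$ with $P(R\le\eta_{T,\alpha}-\delta)\ge(1-\alpha)/2$. On that event $(\eta_{T,\alpha}-R)/a_1$ lies in a fixed compact subset of $(0,\infty)$. For $c>0$ the factor on $\chi_1^2$ is bounded away from one, so it raises the conditional rejection probability by a fixed amount. Hence $\liminf\pi_T(c)>\alpha$.

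(ii) \emph{Step 1: averaging over a prior.} Fix $\kappa>0$ and $c\in\{0,\bar c\}$. Generate the data with $\vartheta_0$ and $\rho_T=0$. The proof of Lemma \ref{l:couple} applies separately to $\{\zeta_t^-\}$ and $\{w_t\}$. We may thus take $(\zeta^-,G_\varepsilon,G_v)$, $(w,\xi_w)$ and $\tau\sim N(0,\kappa I_p)$ to be mutually independent. Put
\[
m_t=cT^{-1/2}W_t+h_t(\vartheta_0+T^{-1/2}\tau)-h_t(\vartheta_0).
\]
Let $\mathbf e=(1,0,\dots,0)'\in\R^{d+1}$, and let $\mathbf m$ stack the vectors $m_t\mathbf e$. Given $(w,\tau)$, the shift $m$ depends only on $v$. The map $(\varepsilon,v)\mapsto(\varepsilon+m,v)$ has unit Jacobian, so the likelihood ratio is
\[
A_c=\exp(\mathbf m'\Gamma^{-1}\zeta^--\tfrac12\mathbf m'\Gamma^{-1}\mathbf m).
\]
Since $\vartheta_0+T^{-1/2}\tau\in\mathcal N_T$ with probability tending to one,
\begin{equation}\label{eq:prior}
E\varphi_TA_0\le\alpha+o(1),\qquad\inf_{\mathcal N_T}E_{\vartheta,\bar c}\,\varphi_T\le E\varphi_TA_{\bar c}+o(1).
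\end{equation}

\emph{Step 2: reduction to window sums.} With $\nu=c\Lambda\xi_w+D\tau$, we show that
\begin{equation}\label{eq:LAN}
\log A_c=\nu'\xi-|\nu|^2/2+o_p(1).
\end{equation}
Let $\check\nu$ be $\nu$ with $X_{t_k}$ in place of $\tilde X_k$. It is a function of $(V,\xi_w,\tau)$. For $t\in\I_k$ put $\check m_t=n^{-1/2}\sigma_k\check\nu_k$, and let $\check{\mathbf m}$ stack the $\check m_t\mathbf e$. By Lemma \ref{l:couple}, $\max_t|\check m_t|=O_p(T^{-1/2})$ and $|m-\check m|\pto0$.

The $\varepsilon$-coordinates of $\Gamma^{-1}\zeta^-$ are uncorrelated with $v$, hence independent of it, and their covariance matrix is bounded. So replacing $\mathbf m$ by $\check{\mathbf m}$ changes $\log A_c$ by $o_p(1)$.

For $t\in\I_k$ let $\mathbf b_t=\check m_t\Omega_k^{-1}\mathbf e$. Then
\[
(\Gamma\mathbf b-\check{\mathbf m})_t=(\bar\Omega_t-\Omega_k)\mathbf b_t+\sum_{j\notin\I_k}\Gamma_{tj}(\mathbf b_j-\mathbf b_t).
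\]
By \eqref{eq:cov}, $\Omega_k$ is the average of $\bar\Omega_t$ over $\I_k$, up to $O(1/n)$. A c\`adl\`ag function is approximated in mean square by its window averages. Assumption \ref{a:gauss}(ii) therefore gives
\begin{equation}\label{eq:profile}
T^{-1}\sum_k\sum_{t\in\I_k}\big(\|\bar\Omega_t-\Omega_k\|^2+\|\Omega(t/T)-\Omega_k\|^2\big)\to0 .
\end{equation}
Using \eqref{eq:cov} again, $|\Gamma\mathbf b-\check{\mathbf m}|^2=O_p(1/T)\{o(T)+M\}$. Thus $\mathbf r:=\Gamma^{-1}\check{\mathbf m}-\mathbf b$ satisfies $|\mathbf r|\pto0$.

Let $\check\xi_k=(U_k-\beta_k'V_k)/\sigma_k$. Since $\mathbf e'\Omega_k^{-1}=(1,-\beta_k')/\sigma_k^2$,
\[
\check{\mathbf m}'\Gamma^{-1}\check{\mathbf m}=|\check\nu|^2+o_p(1),\qquad\check{\mathbf m}'\Gamma^{-1}\zeta^-=\check\nu'\check\xi+\mathbf r'\zeta^- .
\]
Given $(V,\xi_w,\tau)$, the term $\mathbf r'\zeta^-$ is normal with variance at most $C|\mathbf r|^2$. Its conditional mean is $-\check\nu'E(\check\xi\mid V)$, because $\check{\mathbf m}'\Gamma^{-1}\zeta^-$ has conditional mean zero. The matrix $\Cov(\check\xi,V)$ has zero diagonal blocks and, by \eqref{eq:cov}, norm $O(1/n)$. Also $\Var V\ge I/C$. Hence $E|E(\check\xi\mid V)|^2\le CM/n^2$, and $\mathbf r'\zeta^-\pto0$.

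Finally, Lemma \ref{l:couple}(i) and \eqref{eq:M} give $|\check\xi-\xi|+|\check\nu-\nu|=o_p(M^{-1/2})$. This proves \eqref{eq:LAN}.

Let $A_c^\circ=\exp(\nu'\xi-|\nu|^2/2)$. Both $A_c$ and $A_c^\circ$ have mean one. By \eqref{eq:UI} and \eqref{eq:LAN},
\[
E|A_c-A_c^\circ|=2E\{A_c^\circ(1-A_c/A_c^\circ)_+\}\to0 .
\]
Integrating out $(\xi_w,\tau)$ gives $E\varphi_TA_c=E\varphi_T\ell_c+o(1)$. Here $\ell_c$ is the density of $N(0,I+\kappa DD'+c^2\Lambda\Lambda')$ with respect to $N(0,I)$, evaluated at $\xi$.

\emph{Step 3: the Neyman--Pearson bound.} Let $\mathbb P_c$ be the probability measure with density $\ell_c$. It leaves the law of $G_v$ unchanged. With $Q_\kappa=(I+\kappa DD')^{-1/2}$,
\[
\eta_\kappa:=2\log(\ell_{\bar c}/\ell_0)=\eta(Q_\kappa\xi,\ \bar c\,Q_\kappa\Lambda).
\]
We compare this with $\eta(\xi,B)$. By \eqref{eq:profile}, $\|\Lambda\|_F^2=M^{-2}\sum_kk\sigma_k^{-2}\to\lambda/\bar c^{\,2}$, so $\|\bar c\Lambda-L\|_F\to0$. Further,
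\[
\|Q_\kappa-Q\|\le\{1+\kappa s_p(D)^2\}^{-1/2},\qquad Q_\kappa^2-Q=(Q_\kappa-Q)(I-Q)Q_\kappa .
\]
Under both $\mathbb P_0$ and $\mathbb P_{\bar c}$, and uniformly in $\kappa$, the vector $(I-Q)Q_\kappa\xi$ has second moment at most $p+C$, and $(\bar c\Lambda-L)'Q\xi$ has second moment $o(1)$. Recall that $1/s_p(D)=O_p(1)$. Lemma \ref{l:eta}(i) now shows that $\eta_\kappa-\eta(\xi,B)\to0$ in probability under both measures, as first $T\to\infty$ and then $\kappa\to\infty$.

Let $\psi=\mathbf 1\{\eta(\xi,B)>\eta_{T,\alpha}\}$ and $\psi_\kappa=\mathbf 1\{\eta_\kappa>\eta_{T,\alpha}\}$. Because $B'D=0$, the law of $\eta(\xi,B)$ under $\mathbb P_c$ is the one that defines $\pi_T(c)$, whatever $\kappa$ is. So $E\psi\ell_0=\alpha$ and $E\psi\ell_{\bar c}=\pi_T(\bar c)$. By Lemma \ref{l:eta}(iii) and the contiguity noted in part (i), this law puts vanishing mass on shrinking neighborhoods of $\eta_{T,\alpha}$. Hence $\mathbb P_c(\psi\ne\psi_\kappa)\to0$ in the same iterated limit.

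Put $k_T=\exp(\eta_{T,\alpha}/2)\le e^{\lambda/(2\alpha)}$. Pointwise, $(\psi_\kappa-\varphi_T)(\ell_{\bar c}-k_T\ell_0)\ge0$. Taking expectations,
\[
E\varphi_T\ell_{\bar c}\le\pi_T(\bar c)+k_T(E\varphi_T\ell_0-\alpha)+\mathbb P_{\bar c}(\psi\ne\psi_\kappa)+k_T\mathbb P_0(\psi\ne\psi_\kappa).
\]
Combine this with \eqref{eq:prior} and Step 2, and let $T\to\infty$ and then $\kappa\to\infty$.

(iii) Given $(v,w)$, the vector $y$ is Gaussian with a bounded precision matrix. The alternative shifts its mean by $(c_TT^{-1/2}W_t)_{t\le T}$. The total variation distance between the two laws of the data is therefore at most $Cc_TE(T^{-1}\sum_tW_t^2)^{1/2}\le Cc_T$.
\end{proof}

\end{document}
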